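\documentclass{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\fs}{2^{<\omega}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\remk}[1]{\medskip\noindent\textbf{Remark #1:} }

\title{Conditional Kolmogorov complexity\\ without a fixed encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The axiomatic systems for Kolmogorov complexity in \cite{shen82} and \cite{taveneaux} take for granted an encoding of objects by strings. We show that for conditional complexity this encoding can be recovered, up to bounded advice, from qualitative data alone. Let $\varphi$ be any permutation of the strings, computable or not, such that $\C(x|y)$ and $\C(\varphi(x)|\varphi(y))$ are bounded on the same sets of pairs. We prove that $\C(\varphi(x)|x)$ and $\C(x|\varphi(x))$ are bounded. Hence the family of these sets, known only up to isomorphism, determines plain and prefix-free complexity up to an additive constant. Relative to an oracle, it also determines the Turing degree of the oracle. We then prove that Taveneaux's axioms still characterize conditional plain complexity when semicomputability is required only after an arbitrary permutation of the strings. The corresponding statement for Shen's unconditional axioms is false.
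\end{abstract}

\section{Introduction}

Kolmogorov complexity \cite{kolmo65} is defined for binary strings, but it is meant to measure the information in finite objects of any kind. Two choices are involved: a machine, and an encoding of the objects by strings. The invariance theorem disposes of the first. For the second, one usually observes that a computable change of encoding is harmless. But the word ``computable'' has a meaning only after some encoding has been chosen.

The axiomatic approach depends on this choice too. Shen \cite{shen82} characterized plain complexity by upper semicomputability, stability under partial computable maps, an upper bound by the length, and a counting bound. Taveneaux \cite{taveneaux} gave a similar system for conditional complexity. He also showed that none of Shen's axioms can be dropped, and that stability under total maps is not enough. In both systems, semicomputability and stability refer to an encoding, and tacitly to the same one. This suggests two questions. Does complexity, seen as a structure on an abstract set, determine the encoding? And do the two axioms have to use the same encoding?

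Section~\ref{sec:bounded} answers the first question in a strong form. We forget the names of the objects and also the values of the complexity. We remember only on which sets of pairs $\C(x|y)$ is bounded. Theorem~\ref{thm:rigid} says that this is enough to recover the name of each object up to $O(1)$ bits of advice, and so to recover all plain and prefix-free complexities up to $O(1)$. It also says that two oracles give isomorphic structures only if they are Turing equivalent. Complexity is thus determined by a qualitative accessibility relation, as entropy is in the thermodynamics of Lieb and Yngvason \cite{ly}.

Section~\ref{sec:axioms} answers the second question. In Taveneaux's system, semicomputability may refer to one encoding and the other axioms to another, with no relation assumed between the two (Theorem~\ref{thm:axioms}). The reason is that an injection which increases conditional plain complexity by at most a constant can only replace each string by an equivalent one (Theorem~\ref{thm:embed}). We show that this last statement fails for prefix-free complexity, and also when the constant is replaced by a computable order.

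Without advice such results would be easy, by the argument that Mal'cev used for finitely generated algebras \cite{malcev}: if $\varphi(n+1)$ is a computable function of $\varphi(n)$, then $\varphi$ is computable. With bounded advice at each step, building $\varphi(x)$ digit by digit costs $O(|x|)$ bits, and the problem is to bring this down to $O(1)$. The closest earlier work we know is Kjos-Hanssen's proof \cite{kh} that permutations of the integers induce only the trivial automorphism of the Turing degrees. Our proof has the same outline: code an object into many random samples, apply the automorphism, and take a majority vote as in \cite{lmss}. The new ingredient is a coding that survives an arbitrary renaming of the samples (Lemma~\ref{lem:decode}). The order ``$x$ is simple given $y$'' was studied at coarser precision in \cite{cmrsv}. Hutter \cite{hutter} raises the subject of self-maps of the information distance of \cite{bglvz}, and notes that computable injections preserve it.

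We number the set $\fs$ of strings in length-lexicographic order and treat strings as natural numbers, so a string of length $k$ is a number below $2^{k+1}$. We write $\C^Z(x|y)$ and $\K^Z(x|y)$ for plain and prefix-free conditional complexity with oracle $Z$, and omit $Z$ when it is empty. The optimal machine for $\C$ is $\mathbb{U}$, and $\psi_e$ is the $e$-th partial computable function. See \cite{dh} for background. We write
$$x\preceq_Z y \quad\text{for}\quad \C^Z(x|y)=O(1).$$
Such a statement always concerns a family of pairs $(x,y)$. The bound may depend on the oracles and maps under discussion, but never on the strings. The relation $\preceq_Z$ is transitive, and $x\preceq_Z y$ and $x'\preceq_Z y$ imply $\langle x,x'\rangle\preceq_Z y$. If $x\preceq_Z x'\preceq_Z x$, then replacing $x$ by $x'$ in either argument of $\C^Z$ or $\K^Z$ changes the value by $O(1)$.

We use two classical theorems.
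\begin{itemize}
\item[\textbullet] \emph{Meyer's theorem} \cite{loveland}, relativized: if $Y\uh n\preceq_Z n$ for all $n$, then $Y\leq_T Z$.
\item[\textbullet] \emph{Expanders} \cite{bollobas,hlw}: there are an integer $d$ and a rational $\eta\in(0,1]$ such that for each $N\geq1$ some graph $G_N$ on $\{0,1\}^N$ has all degrees at most $d$ and has at least $\eta|S|$ edges leaving every set $S$ of at most $2^{N-1}$ vertices. By exhaustive search we may take $G_N$ computable from $N$.
\end{itemize}

\section{Bounded conditional complexity}\label{sec:bounded}

The maps that respect the qualitative part of conditional complexity are the following.

\begin{definition}
A map $\varphi:\fs\to\fs$ is \emph{monotone from $Y$ to $Z$} if for every $c$ there is $c'$ such that, for all $x$ and $y$,
$$\C^Y(x|y)\leq c\quad\Longrightarrow\quad \C^Z(\varphi(x)|\varphi(y))\leq c'.$$
\end{definition}

We assume no effectivity of $\varphi$ and no bound on $c'$ in terms of $c$. Since $\C^Y\leq\C+O(1)$, a map that is monotone from $Y$ to $Z$ is also monotone from $\emptyset$ to~$Z$.

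\begin{theorem}\label{thm:rigid}
Let $Y$ and $Z$ be oracles and let $\varphi$ be a permutation of $\fs$. Suppose that $\varphi$ is monotone from $Y$ to $Z$ and $\varphi^{-1}$ is monotone from $Z$ to $Y$. Then:
\begin{enumerate}
\item $\C^Z(\varphi(x)|x)=O(1)$ and $\C^Z(x|\varphi(x))=O(1)$.
\item $Y\equiv_T Z$.
\item $\C^Z(\varphi(x)|\varphi(y))=\C^Y(x|y)+O(1)$, and the same holds for $\K$.
\end{enumerate}
\end{theorem}

The plan is to code $x$ into the order of magnitude of the complexity of a long string. Let $T(0)=2$ and $T(x+1)=2^{T(x)}$. A typical string of length $T(x)$ has complexity about $T(x)$, and a very rough estimate of this number reveals $x$. But the complexity of a string cannot in general be computed from it with bounded advice \cite{gacs}. We can approximate it from above, and we need to know how long to wait. The next lemma obtains a sufficient waiting time from one more random sample.

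\begin{lemma}\label{lem:decode}
Let $\varphi$ be injective and monotone from $\emptyset$ to $Z$. There are constants $\gamma>0$ and $c$ such that, for every $x$, at least a fraction $\gamma$ of the strings $s$ of length $3T(x)$ satisfy $\C^Z(x|\varphi(s))\leq c$.
\end{lemma}

\begin{proof}
If $u$ and $v$ are adjacent in some $G_N$, then $u\preceq v$, because $v$ gives $N$ and has at most $d$ neighbors. So there is a constant $a$, independent of $N$, such that $\C^Z(\varphi(u)|\varphi(v))\leq a$ for all such pairs.

Let $H$ be the graph on $\fs$ in which distinct strings $p$ and $q$ are adjacent when both $\C^Z(p|q)\leq a$ and $\C^Z(q|p)\leq a$. Its degrees are less than $\Delta=2^{a+1}$, and $\varphi$ sends each edge of each $G_N$ to an edge of $H$. Fix a $Z$-computable enumeration of the edges of $H$ without repetitions, and let $H_t$ consist of the first $t$ edges.

Now fix $x$, and put $N=T(x)$ and $V=\{0,1\}^N$. For $v\in V$, let $\tau(v)$ be the least $t$ such that $H_t$ contains the images of all edges of $G_N$ at $v$. This is the moment at which the $j$-th edge of $H$ at $\varphi(v)$ appears, for some $j<\Delta$. Hence
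\begin{equation}\label{eq:time}
\tau(v)\preceq_Z\varphi(v).
\end{equation}

Put $\varepsilon=\eta/(2d)$. Let $t_0$ be the largest $t$ such that more than $\varepsilon|V|$ vertices have $\tau(v)\geq t$, and let
$$P=\{w\in V \mid \tau(w)\geq t_0\}.$$
Then $|P|>\varepsilon|V|$, while at most $\varepsilon|V|$ vertices have $\tau(v)>t_0$.

Delete from $G_N$ the edges whose images are not in $H_{t_0}$. Both ends of a deleted edge have $\tau>t_0$, so at most $d\varepsilon|V|/2=\eta|V|/4$ edges are deleted. If every connected component of the remaining graph had at most $|V|/2$ vertices, then by expansion at least $\eta|V|/2$ edges of $G_N$ would join different components. All of these would be deleted edges, which is too many. So some component $Q$ has more than $|V|/2$ vertices.

A ball of radius $\ell$ in $H$ has at most $\Delta^\ell$ vertices. For $\ell=\lfloor (N-2)/(a+1)\rfloor$ this is at most $|V|/4$. Call a triple $(u,v,w)\in V^3$ \emph{good} if $u,v\in Q$, $w\in P$, and the distance between $\varphi(u)$ and $\varphi(v)$ in $H$ exceeds $\ell$. Since $\varphi$ is injective, each $u\in Q$ admits at least $|V|/4$ choices of $v$. So the fraction of good triples is at least $\gamma=\varepsilon/8$.

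For a good triple, let $L$ be the distance between $\varphi(u)$ and $\varphi(v)$ in the finite graph $H_{\tau(w)}$. This graph is contained in $H$. It contains $H_{t_0}$, and hence the image of a path from $u$ to $v$ in $Q$. Therefore
$$\frac{N-2}{a+1}<L\leq 2^N .$$
For all but finitely many $x$ this gives $T(x-1)<L\leq T(x+1)$, so $L$ leaves at most two possibilities for $x$. Thus $x\preceq L$, the finitely many exceptions being absorbed in the constant. By (\ref{eq:time}),
$$L\preceq_Z\langle\varphi(u),\varphi(v),\varphi(w)\rangle.$$
Finally, let $s$ be the concatenation $uvw$. Each of $u,v,w$ is computable from $s$, so monotonicity gives $\langle\varphi(u),\varphi(v),\varphi(w)\rangle\preceq_Z\varphi(s)$. Hence $x\preceq_Z\varphi(s)$ for every good triple, with a bound independent of $x$ and of the triple. \qed
\end{proof}

The second lemma is the usual majority vote.

\begin{lemma}\label{lem:vote}
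Let $(S_y)$ be a uniformly $Z$-computably enumerable family of sets, $m$ a computable function with positive integer values, and $c\geq1$ an integer such that $|S_y|\leq c\,m(y)$ for all $y$. Then $z\preceq_Z y$ for all pairs $(z,y)$ such that at least $m(y)/c$ elements $s\in S_y$ satisfy $\C^Z(z|s)\leq c$.
\end{lemma}

\begin{proof}
Given $y$, we can enumerate all such $z$ with oracle $Z$. Each $s$ serves fewer than $2^{c+1}$ strings $z$, so there are at most $c^2\,2^{c+1}$ of them. Each is described by its rank in the enumeration. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:rigid}]
By Lemma~\ref{lem:decode}, we have $x\preceq_Z\varphi(s)$ for at least a fraction $\gamma$ of the strings $s$ of length $3T(x)$. Since $\varphi^{-1}$ is monotone, $\varphi^{-1}(x)\preceq_Y s$ for the same strings $s$. Apply Lemma~\ref{lem:vote} with oracle $Y$, $S_x=\{0,1\}^{3T(x)}$ and $m(x)=|S_x|$. It gives
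\begin{equation}\label{eq:inverse}
\varphi^{-1}(x)\preceq_Y x\quad\text{for all }x.
\end{equation}
Applying the monotone map $\varphi$ to (\ref{eq:inverse}) yields $x\preceq_Z\varphi(x)$. The hypotheses are symmetric, so (\ref{eq:inverse}) also holds with $\varphi$ and $Z$ in place of $\varphi^{-1}$ and $Y$. That is, $\varphi(x)\preceq_Z x$. This proves the first claim.

Next, $Y\uh n\preceq_Y n$. The first claim and monotonicity give
$$Y\uh n\ \preceq_Z\ \varphi(Y\uh n)\ \preceq_Z\ \varphi(n)\ \preceq_Z\ n.$$
So $Y\leq_T Z$ by Meyer's theorem, and $Z\leq_T Y$ by symmetry.

For the third claim, the first allows us to replace $\varphi(x)$ and $\varphi(y)$ by $x$ and $y$, and the second allows us to replace $Z$ by $Y$. \qed
\end{proof}

\remk{1} Conversely, the first two claims imply the hypotheses, so the theorem describes all isomorphisms. They need not be computable: for any set $E$, one may exchange $2n$ and $2n+1$ for each $n\in E$.

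\medskip
The theorem can be read as a uniqueness statement for axioms that assign no complexity values at all. Let $X$ be a countably infinite set with binary relations $R_1\subseteq R_2\subseteq\cdots$. We think of $(x,y)\in R_i$ as saying that $x$ is accessible from $y$. Call a bijection $\nu:X\to\fs$ \emph{adequate} if, once $X$ is identified with $\fs$ through $\nu$:
\begin{itemize}
\item[\textbullet] each $R_i$ is contained in a computably enumerable relation in which the number of $x$ related to any one $y$ is bounded;
\item[\textbullet] for each partial computable $f$, some $R_i$ contains all the pairs $(f(y),y)$.
\end{itemize}
These are the qualitative remains of semicomputability, counting and stability.

\begin{corollary}
If $\nu$ and $\nu'$ are adequate for the same relations, then
$$\C(\nu(x)|\nu(y))=\C(\nu'(x)|\nu'(y))+O(1),$$
and the same holds for $\K$.
\end{corollary}

\begin{proof}
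By the first condition, $\C(x|y)$ is bounded on each $R_i$. The set of pairs with $\C(x|y)\leq c$ is covered by finitely many partial computable functions, so by the second condition it lies in some $R_i$. Hence $\nu'\circ\nu^{-1}$ and its inverse are monotone, and Theorem~\ref{thm:rigid} applies. \qed
\end{proof}

There is also an algebraic reading. Let $\mathcal{M}^Z$ be the monoid, under composition, of all total maps $f:\fs\to\fs$ under which $\C^Z$ is stable, meaning that $\C^Z(f(x)|y)\leq\C^Z(x|y)+O(1)$. Taking $y=x$ shows that these are exactly the maps with $f(x)\preceq_Z x$.

\begin{corollary}
The monoids $\mathcal{M}^Y$ and $\mathcal{M}^Z$ are isomorphic if and only if $Y\equiv_T Z$. Every automorphism of $\mathcal{M}^Z$ is conjugation by an invertible element of $\mathcal{M}^Z$.
\end{corollary}

\begin{proof}
Turing equivalent oracles give the same monoid. Conversely, let $\Theta:\mathcal{M}^Y\to\mathcal{M}^Z$ be an isomorphism. The constant maps are the elements $f$ with $f\circ g=f$ for all $g$. So $\Theta$ permutes them, which defines a permutation $\varphi$ of $\fs$. Composing with constant maps shows that $\Theta(f)=\varphi\circ f\circ\varphi^{-1}$.

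For each description $p$, let $f_p(y)$ be the string that $p$ describes given $y$ and the oracle $Y$, or $y$ if there is none. Then $f_p\in\mathcal{M}^Y$, so $\varphi(f_p(y))\preceq_Z\varphi(y)$. There are finitely many $p$ of length at most $c$, so $\varphi$ is monotone from $Y$ to $Z$. The same argument applies to $\varphi^{-1}$. By Theorem~\ref{thm:rigid}, $Y\equiv_T Z$, and both $\varphi$ and $\varphi^{-1}$ belong to $\mathcal{M}^Z$. \qed
\end{proof}

\section{An axiomatic system up to isomorphism}\label{sec:axioms}

We return to numerical axioms. When $\pi$ is the identity, the next theorem is Taveneaux's characterization of conditional plain complexity \cite{taveneaux}.

\begin{theorem}\label{thm:axioms}
Suppose that $\B:\fs\times\fs\to\N$ has the following properties, with all constants independent of $x$ and $y$:
\begin{enumerate}
\item\label{ax:usc} For some permutation $\pi$ of $\fs$, not assumed computable, the function $(x,y)\mapsto\B(\pi(x)|\pi(y))$ is upper semicomputable.
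\item\label{ax:len} $\B(x|y)\leq|x|+O(1)$.
\item\label{ax:count} $|\{x\mid\B(x|y)\leq n\}|=O(2^n)$.
\item\label{ax:pair} $\B(\langle x,y\rangle|y)\leq\B(x|y)+O(1)$.
\item\label{ax:stab} For each partial computable $f$ there is $c_f$ with $\B(f(x)|y)\leq\B(x|y)+c_f$ whenever $f(x)$ is defined.
\end{enumerate}
Then both $\B(x|y)$ and $\B(\pi(x)|\pi(y))$ equal $\C(x|y)+O(1)$.
\end{theorem}

Semicomputability is there to exclude solutions such as $\C^{\emptyset'}$. By the theorem, none of these unwanted solutions is even isomorphic to a semicomputable function.

The usual argument bounds $\B$ from above in one encoding and from below in the other. This relates the two encodings by an inequality in one direction only, so Theorem~\ref{thm:rigid} does not apply. We need the following one-sided statement.

\begin{theorem}\label{thm:embed}
Let $\varphi:\fs\to\fs$ be injective, and suppose that
$$\C(\varphi(x)|\varphi(y))\leq\C(x|y)+O(1).$$
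Then $\C(\varphi(x)|x)=O(1)$ and $\C(x|\varphi(x))=O(1)$.
\end{theorem}

We first prove this with an upper bound on $x$ as extra input. At this stage we can allow an oracle.

\begin{lemma}\label{lem:onesided}
Let $\varphi$ be injective with $\C^Z(\varphi(x)|\varphi(y))\leq\C(x|y)+O(1)$. Then:
\begin{itemize}
\item[(i)] $\varphi(x)\preceq_Z x$ for all $x$;
\item[(ii)] $x\preceq_Z\langle\varphi(x),n\rangle$ for all $x$ and all $n\geq x$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\varphi$ is monotone from $\emptyset$ to $Z$.

(i) Fixing $y$ in the hypothesis gives a constant $c$ with $\C^Z(\varphi(s))\leq|s|+c$ for all $s$. The set
$$S_x=\{p\mid \C^Z(p)\leq x+c\}$$
has $O(2^x)$ elements. It contains the $2^x$ distinct strings $\varphi(s)$ with $|s|=x$. For each such $s$ we have $x\preceq s$, and so $\varphi(x)\preceq_Z\varphi(s)$. Now apply Lemma~\ref{lem:vote} with $m(x)=2^x$.

(ii) Let $r$ range over the strings of length $3T(n)$. Since $\C(\langle x,r\rangle|x)\leq|r|+O(1)$, there is a constant $c$ such that the distinct strings $\varphi(\langle x,r\rangle)$ all lie in $S_{\langle\varphi(x),n\rangle}$, where
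$$S_{\langle y,n\rangle}=\{p\mid\C^Z(p|y)\leq 3T(n)+c\}.$$
This set has $O(2^{3T(n)})$ elements. Let $s$ be the prefix of $r$ of length $3T(x)$. It is computable from $\langle x,r\rangle$. So by Lemma~\ref{lem:decode} and monotonicity,
$$x\preceq_Z\varphi(s)\preceq_Z\varphi(\langle x,r\rangle)$$
for at least a fraction $\gamma$ of the strings $r$. Now apply Lemma~\ref{lem:vote} with $m(\langle y,n\rangle)=2^{3T(n)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:embed}]
By part (i) of the lemma, it remains to prove $x\preceq\varphi(x)$. A priori $\varphi(x)$ could be far shorter than $x$, and so fail to provide the bound needed in part (ii). We therefore apply (ii) to descriptions of $x$.

Let $k=\C(x)$, and let $p$ be the first description of $x$ of length $k$ that is found when all computations of $\mathbb{U}$ are run in parallel. Then $\C(p|x)=O(\log(k+2))$, and hence $\C(\varphi(p)|\varphi(x))=O(\log(k+2))$. Part (ii) with $n=2^{k+1}$ gives $p\preceq\langle\varphi(p),k\rangle$. Therefore
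$$k\leq\C(p)+O(1)\leq|\varphi(x)|+O(\log(k+2)).$$
So there is a constant $b$ such that $\C(x)\leq2|\varphi(x)|+b$ for all $x$.

Now let $q$ be the first description of $x$ of length at most $2|\varphi(x)|+b$ that is found. By (i),
$$q\preceq\langle x,\varphi(x)\rangle\preceq x,$$
and so $\varphi(q)\preceq\varphi(x)$. The number $n=2^{2|\varphi(x)|+b+1}$ exceeds $q$ and is computable from $\varphi(x)$. By (ii),
$$x\ \preceq\ q\ \preceq\ \langle\varphi(q),n\rangle\ \preceq\ \varphi(x).$$
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:axioms}]
We begin with the two bounds from \cite{taveneaux}. Let $p$ be a shortest string with $\mathbb{U}(\langle p,y\rangle)=x$. Hypotheses \ref{ax:stab}, \ref{ax:pair} and \ref{ax:len} give
$$\B(x|y)\leq\B(\langle p,y\rangle|y)+O(1)\leq\B(p|y)+O(1)\leq\C(x|y)+O(1).$$
The function $\B'(x|y)=\B(\pi(x)|\pi(y))$ is upper semicomputable and satisfies hypothesis~\ref{ax:count}. Given $y$, a string $x$ with $\B'(x|y)=n$ is described by its rank in an enumeration of $\{x'\mid\B'(x'|y)\leq n\}$, written with exactly $n+c$ bits for a fixed $c$. So $\C(x|y)\leq\B'(x|y)+O(1)$.

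With $\varphi=\pi^{-1}$, the two bounds combine into
$$\C(\varphi(x)|\varphi(y))\leq\B(x|y)+O(1)\leq\C(x|y)+O(1).$$
By Theorem~\ref{thm:embed}, $x\preceq\varphi(x)\preceq x$. So the two outer terms differ by $O(1)$, and $\B(x|y)$ is within $O(1)$ of both. This gives both conclusions. \qed
\end{proof}

The same lemma shows that Turing reducibility can be read off from the complexity functions when they are known only up to isomorphism.

\begin{corollary}
There is an injection $\varphi$ with $\C^Z(\varphi(x)|\varphi(y))\leq\C^Y(x|y)+O(1)$ if and only if $Y\leq_T Z$.
\end{corollary}

\begin{proof}
If $Y\leq_T Z$, take the identity. Conversely, any such $\varphi$ satisfies the hypothesis of Lemma~\ref{lem:onesided}. Since $Y\uh n<2^{n+1}$ and $Y\uh n\preceq_Y n$, we get
$$Y\uh n\ \preceq_Z\ \langle\varphi(Y\uh n),n\rangle\ \preceq_Z\ \langle\varphi(n),n\rangle\ \preceq_Z\ n,$$
and Meyer's theorem applies. \qed
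\end{proof}

\remk{2} For a permutation that is known to preserve the values of $\C(x|y)$ up to $O(1)$, it suffices to apply the easy part (i) of Lemma~\ref{lem:onesided} to it and to its inverse. Lemma~\ref{lem:decode} is what lets us work with no values, as in Theorem~\ref{thm:rigid}, or with only one inequality, as in Theorem~\ref{thm:embed}.

\subsection{Relaxing the hypotheses}

We consider three natural extensions of these results. Each of them fails.

First, Theorem~\ref{thm:axioms} has no unconditional version. List the strings as $\pi(0),\pi(1),\dots$ in order of non-decreasing $\C^{\emptyset'}$, and let $\A(\pi(i))=|i|$. For large $n$ there are $\Theta(2^n)$ strings with $\C^{\emptyset'}(x)\leq n$, so $\A=\C^{\emptyset'}+O(1)$. Thus $\A$ satisfies Shen's axioms other than semicomputability, $\A\circ\pi$ is computable, and $\C-\A$ is unbounded.

Second, Theorem~\ref{thm:embed} is false with $\K$ in place of $\C$. Let $\varphi(x)=\langle x,\K(x)\rangle$. We have $\K(\varphi(x))=\K(x)+O(1)$, and the Levin--G\'acs formula \cite{gacs,dh} says that
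$$\K(x,y)=\K(y)+\K(x|\varphi(y))+O(1).$$
So $\K(\varphi(x),y)\leq\K(x)+\K(y|\varphi(x))+O(1)=\K(x,y)+O(1)$. Using the formula again,
$$\K(\varphi(x)|\varphi(y))\leq\K(x,y)-\K(y)+O(1)\leq\K(x|y)+O(1).$$
Yet $\K(\K(x)|x)$ is unbounded \cite{gacs,dh}, and hence so is $\K(\varphi(x)|x)$.

Third, the additive constant in the hypothesis of Theorem~\ref{thm:embed} cannot be replaced by a computable order, that is, a computable non-decreasing unbounded function. The example uses a variant of the slow function $\alpha^*$ of \cite{taveneaux}.

\begin{proposition}
There is an injection $\varphi$ such that $\C(\varphi(x)|x)$ is unbounded and, for every computable order $h$,
$$\C(\varphi(x)|\varphi(y))\leq\C(x|y)+h(\C(x|y))+O(1).$$
\end{proposition}

\begin{proof}
Let $J(n)$ be the least $t>n$ that bounds both the running time and the output of every halting computation $\psi_e(m)$ with $e,m\leq n$. The function $J$ is non-decreasing, and $J(n)$ is computable from $n$ and any number $t\geq J(n)$. Define
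$$b_0=0,\qquad b_{i+1}=J(b_i),\qquad \beta(x)=\max\{i\mid b_i\leq x\},$$
and let $\varphi(x)=\langle x,\beta(x)\rangle$. From $\varphi(x)$ we can compute $b_0,\dots,b_{\beta(x)}$, using $x$ as a time bound. This gives $\beta(x')$ for every $x'\leq x$.

If $n\geq e$ and $\psi_e(n)$ is defined, then $\psi_e(n)\leq J(n)\leq b_{\beta(n)+2}$. So for every partial computable $f$,
\begin{equation}\label{eq:beta}
\beta(f(n))\leq\beta(n)+O(1).
\end{equation}
Given a computable order $h$, apply this to $f(j)=\max\{k\mid h(k)\leq j\}$. Since $\beta(j)\leq j$, we obtain
\begin{equation}\label{eq:slow}
\beta(k)\leq\beta(f(h(k)))\leq h(k)+O(1).
\end{equation}

Let $p$ be a shortest description of $x$ given $y$, and let $k=|p|$. The number $\langle p,y\rangle$ is bounded by a computable function of $\max(k,y)$. Two applications of (\ref{eq:beta}) give $\beta(x)\leq\max(\beta(k),\beta(y))+O(1)$. To describe $\varphi(x)$ given $\varphi(y)$, write $j=\max(\beta(x)-\beta(y),0)$ in unary and append $p$. The decoder first finds $x$. If $x\leq y$, it computes $\beta(x)$ from $\varphi(y)$, and otherwise $\beta(x)=\beta(y)+j$. Hence
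$$\C(\varphi(x)|\varphi(y))\leq k+\beta(k)+O(1),$$
and the stated inequality follows from (\ref{eq:slow}).

Finally, suppose that $\varphi(x)\preceq x$. Then the set $\{b_0,b_1,\dots\}$ is computable by Meyer's theorem. So $h=\lfloor\beta/2\rfloor$ is a computable order, which contradicts (\ref{eq:slow}). \qed
\end{proof}

The map in this proposition is monotone, so the first claim of Theorem~\ref{thm:rigid} does not extend to all monotone injections. We do not know whether it extends to monotone permutations with no hypothesis on the inverse. We also leave open its symmetric version: if a permutation and its inverse preserve boundedness of the information distance $\max(\C(x|y),\C(y|x))$, must it move every string by a bounded distance? Our proof does not decide this, because Lemma~\ref{lem:decode} uses the maps that take $uvw$ to $u$, $v$ and $w$, and these lose information.

\end{document}
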